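\documentclass[11pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.9cm]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{asu}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\inner}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}
\newcommand{\calC}{\mathcal C}
\newcommand{\calE}{\mathcal E}
\newcommand{\calH}{\mathcal H}
\newcommand{\R}{\mathbb R}
\newcommand{\D}{\mathsf D}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Exact worst-case rates for fractional gradient methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the gradient method driven by a $\psi$-Caputo derivative of order $\alpha$. For $0<\alpha\leq1$, its state at each time satisfies the same inequality as a single proximal step of explicit length. This gives the exact worst-case values of the objective gap and of the gradient norm, without averaging, for convex and for strongly convex objectives. The bounds hold although the objective can increase along the trajectory: we give a smooth, strongly convex example, which disproves a conjecture of Fritz. For $1<\alpha<2$, we prove that the objective gap tends to zero for smooth convex objectives and that its worst case has order $\psi(t)^{-(2-\alpha)}$.
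\end{abstract}

\maketitle

\section{Introduction}
\subsection{Optimization problems}
Let $f:\R^d\to\R$ be convex and continuously differentiable, with minimum value $f_*$. A basic way to approach a minimizer is to follow the continuous gradient method
\begin{equation}\label{ode}
z'(t)=-\nabla f(z(t)),\quad z(0)=z_0.
\end{equation}
Its behaviour is well understood \cite{Brezis,MS}. If $R$ is the distance from $z_0$ to the set of minimizers, then
\[
f(z(t))-f_*\leq\frac{R^2}{4t},\qquad\norm{\nabla f(z(t))}\leq\frac Rt,
\]
and neither constant can be lowered. For discrete first-order methods, exact bounds of this kind are the subject of performance estimation \cite{DT,THG1,THG2}. The usual proofs for \eqref{ode} first bound a time average. They then pass to the current state, using the fact that $f(z(t))$ and $\norm{\nabla f(z(t))}$ are nonincreasing.

\subsection{Fractional calculus}
In \cite{LWY}, Liang, Wang and Yin analyzed \eqref{ode} with a Caputo derivative in place of $z'$. In \cite{HR}, Hai and Rosenfeld introduced a weight $\psi$ and a step size $\beta>0$, and studied
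\begin{equation}\label{flow}
{}^C\!D_{\ell,\psi}^\alpha z(t)=-\beta\nabla f(z(t)),\quad z(\ell)=z_0,
\end{equation}
for $0<\alpha\leq1$. Put $\theta(t)\triangleq\beta^{1/\alpha}(\psi(t)-\psi(\ell))$. For convex $f$, their Theorem 5.1 and its proof give
\begin{equation}\label{old1}
f(\widehat z(t))-f_*\leq\frac{\Gamma(1+\alpha)R^2}{2\theta(t)^\alpha},
\end{equation}
where $\widehat z(t)$ is a weighted average of the past states. For $m$-strongly convex $f$ with $L$-Lipschitz gradient, their Theorem 5.2 gives
\begin{equation}\label{old2}
\norm{z(t)-y_*}^2\leq R^2E(t),\qquad f(z(t))-f_*\leq\frac L2R^2E(t).
\end{equation}
Here $y_*$ is the minimizer, $E(t)\triangleq\calE_\alpha(-m\theta(t)^\alpha)$, and $\calE_\alpha$ is the Mittag-Leffler function.

For $\psi(t)=t$, equation \eqref{flow} is also known as a time-fractional gradient flow. Its theory in Hilbert spaces, including decay of Mittag-Leffler type under strong convexity, was developed in \cite{Akagi,LL,LS}. The norm inequality of Vergara and Zacher \cite{VZ} allows one to replace $E$ by $E^2$ in \eqref{old2}. Ignat \cite{Ignat} used time scaling to bound the Caputo derivative of solutions of a convection--diffusion equation by $O(t^{-\alpha})$ in $L^1$. We are not aware of exact worst-case bounds for $f(z(t))-f_*$ or $\norm{\nabla f(z(t))}$ in terms of $R$ when $\alpha<1$.

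Two related questions were raised recently. Fritz \cite{Fritz} found a semiconvex, nonconvex $f$ for which $f(z(t))$ is not monotone. He conjectured that it is nonincreasing whenever $f$ is convex with Lipschitz gradient. Ferreira et al.\ \cite{FTLS} observed convergence, and sometimes acceleration, in simulations with $1<\alpha<2$. They reported knowing no proof of convergence in that range, even for strongly convex $f$.

\subsection{Aim and Content}
Our main result, Theorem \ref{main}, is that for $0<\alpha\leq1$ and every $y\in\R^d$,
\begin{equation}\label{PI}
(1+m\sigma)\norm{z(t)-y}^2+2\sigma\big(f(z(t))-f(y)\big)+\sigma^2\norm{\nabla f(z(t))}^2\leq\norm{z_0-y}^2,
\end{equation}
where
\begin{equation}\label{sigma}
\sigma=\sigma(t)\triangleq
\begin{cases}
\theta(t)^\alpha/\Gamma(1+\alpha),&m=0\ \text{(convex case)},\\
(E(t)^{-1}-1)/m,&m>0.
\end{cases}
\end{equation}
We call \eqref{PI} the \emph{proximal inequality}, because expanding a square shows that it holds for the proximal step $z=z_0-\sigma\nabla f(z)$. It replaces \eqref{old1} and the second bound in \eqref{old2} by
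\[
f(z(t))-f_*\leq\frac{\Gamma(1+\alpha)R^2}{4\theta(t)^\alpha}
\quad\text{and}\quad
f(z(t))-f_*\leq\frac m2\cdot\frac{R^2E(t)^2}{1-(1-m/L)E(t)^2},
\]
respectively, and it gives corresponding bounds on the gradient. These bounds concern the state $z(t)$ itself, and they are best possible at every time (Theorem \ref{exact}). They cannot be derived from monotonicity, since Fritz's conjecture fails for every $\alpha\in(0,1)$ (Theorem \ref{ascent}).

We also treat $1<\alpha<2$, with zero initial velocity (Theorems \ref{super} and \ref{super-strong}). Over the whole range $0<\alpha<2$, the worst-case gap for smooth convex objectives turns out to have order
\[
\psi(t)^{-\min\{\alpha,\,2-\alpha\}}.
\]
Thus, for a given weight, $\alpha=1$ has the best worst-case exponent.

Section \ref{sec-pre} fixes the assumptions and lists the facts that we quote. Section \ref{sec-aux} proves a discrete form of \eqref{PI}, which is the central step. Sections \ref{sec-sub} and \ref{sec-super} deal with $\alpha\leq1$ and $\alpha>1$. Section \ref{sec-num} gives the consequences for a numerical method, and Section \ref{sec-con} lists some remaining questions.

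\subsection{Notations}
We write $\inner\cdot\cdot$ and $\norm\cdot$ for the Euclidean inner product and norm, and $r_\pm\triangleq\max\{\pm r,0\}$. The subdifferential of a convex function $f$ is $\partial f$, and its set of minimizers is $S(f)$. We use the convention $1/\infty=0$.

\section{Preliminaries}\label{sec-pre}
\subsection{Convex analysis}
Each result will specify which of the following hypotheses it needs.

\begin{asu}\label{asu-f}
Let $0\leq m\leq L$ and $L>0$.
\begin{enumerate}
\item $f\in\calC^1(\R^d)$, and $f-\frac m2\norm\cdot^2$ is convex.
\item $\nabla f$ is Lipschitz with constant $L$.
\end{enumerate}
\end{asu}

\begin{asu}\label{asu-S}
$f$ has a minimizer. We let $y_*$ be the point of $S(f)$ nearest to $z_0$, and put $f_*\triangleq f(y_*)$ and $R\triangleq\norm{z_0-y_*}$.
\end{asu}

Assumption \ref{asu-f}(1) gives
\begin{equation}\label{mconv}
f(x)-f(y)\leq\norm{\nabla f(x)}\norm{x-y}-\frac m2\norm{x-y}^2.
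\end{equation}
Under Assumptions \ref{asu-f}(1--2) and \ref{asu-S}, we also have \cite[Section 2.1]{Nesterov}
\begin{equation}\label{smooth}
\frac1{2L}\norm{\nabla f(x)}^2\leq f(x)-f_*\leq\frac L2\norm{x-y_*}^2.
\end{equation}

\subsection{Fractional calculus}
The next assumption is in force throughout.

\begin{asu}
The weight $\psi\in\calC^1([\ell,\infty))$ is unbounded and has a positive derivative. The step size $\beta>0$ is constant.
\end{asu}

As in \cite{HR}, we use the $\psi$-Caputo derivative of \cite{Almeida} and work with the integral form of the equation.

\begin{defn}
Let $0<\alpha<2$. A \emph{solution} of \eqref{flow} is a continuous function $z$ such that
\[
z(t)=z_0-\frac\beta{\Gamma(\alpha)}\int_\ell^t(\psi(t)-\psi(r))^{\alpha-1}\psi'(r)\nabla f(z(r))\,dr.
\]
For $\alpha>1$, this includes the initial condition $z'(\ell)=0$.
\end{defn}

The substitution $z(t)=x(\theta(t))$ removes $\psi$ and $\beta$. It leads to
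\begin{equation}\label{vol}
x=z_0-I^\alpha[\nabla f(x)],\qquad I^\alpha v(s)\triangleq\frac1{\Gamma(\alpha)}\int_0^s(s-r)^{\alpha-1}v(r)\,dr.
\end{equation}
If $\nabla f$ is continuous, then \eqref{vol} has a solution on a maximal interval, and this solution is unbounded if the interval is bounded \cite[Chapter 12]{GLS}. If $\nabla f$ is Lipschitz, then Picard iteration gives a unique global solution.

Let $\calE_{\alpha,\gamma}(r)\triangleq\sum_{j\geq0}r^j/\Gamma(j\alpha+\gamma)$ and $\calE_\alpha\triangleq\calE_{\alpha,1}$. The following facts are standard.

\begin{prop}[\cite{Podlubny,Pollard}]\label{ML}
Let $0<\alpha<2$.
\begin{enumerate}
\item If $\alpha\leq1$, then $r\mapsto\calE_\alpha(-r)$ is positive and has a negative derivative on $[0,\infty)$.
\item $\calE_{\alpha,\gamma}(-r)=r^{-1}/\Gamma(\gamma-\alpha)+O(r^{-2})$ as $r\to\infty$, where $1/\Gamma(0)=0$.
\item For a matrix $H$ and a continuous function $b$, the solution of $x=x_0+I^\alpha[b-Hx]$ is
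\[
x(s)=\calE_\alpha(-s^\alpha H)x_0+\int_0^s(s-r)^{\alpha-1}\calE_{\alpha,\alpha}(-(s-r)^\alpha H)b(r)\,dr.
\]
\item If $v$ is continuous and $0\leq v\leq a+bI^\alpha v$ with constants $a,b\geq0$, then $v(s)\leq a\calE_\alpha(bs^\alpha)$.
\end{enumerate}
\end{prop}

For $\alpha\leq1$, the function $\tau(s)\triangleq s^\alpha\calE_{\alpha,\alpha+1}(-ms^\alpha)$ is increasing, and
\begin{equation}\label{tau}
\tau=I^\alpha[1-m\tau],\qquad E=1-m\tau(\theta),\qquad\sigma=\frac{\tau(\theta)}E,\qquad1+m\sigma=\frac1E.
\end{equation}
Finally, for $0<\gamma\leq1$ we write
\begin{equation}\label{binom}
(1-\zeta)^\gamma=1-\sum_{j\geq1}c_j(\gamma)\zeta^j,\quad|\zeta|\leq1.
\end{equation}
Here $c_1(\gamma)=\gamma$ and $c_{j+1}(\gamma)=\frac{j-\gamma}{j+1}c_j(\gamma)$. These coefficients are nonnegative and nonincreasing, and their sum is $1$.

\section{Auxiliary results}\label{sec-aux}
We first prove \eqref{PI} in discrete time, where no regularity of the trajectory is needed, and then let the time step tend to zero. Implicit schemes with memory were used to construct fractional gradient flows in \cite{LL,LS}.

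\subsection{Discrete derivatives}
Fix $m\geq0$ and numbers $\kappa_1\geq\kappa_2\geq\dots\geq0$ with $0<K\triangleq\sum_j\kappa_j<\infty$. Given a scalar or vector sequence $(v_n)_{n\geq0}$, put $v_j=v_0$ for $j<0$ and define
\[
(\D v)_n\triangleq\sum_{j<n}\kappa_{n-j}(v_n-v_j),\qquad(\D_mv)_n\triangleq(\D v)_n+mv_n,\quad n\geq1.
\]
The sum runs over all integers $j<n$. Thus
\[
(K+m)v_n=\sum_{j<n}\kappa_{n-j}v_j+(\D_mv)_n.
\]
Let $(e_n)$ solve $\D_me=0$ with $e_0=1$. Let $\rho_0=1/(K+m)$ and $(K+m)\rho_n=\sum_{j=0}^{n-1}\kappa_{n-j}\rho_j$ for $n\geq1$. Since $\kappa_1>0$, all $e_n$ and $\rho_n$ are positive. By linearity,
\begin{equation}\label{duh}
v_n=e_nv_0+\sum_{i=1}^n\rho_{n-i}(\D_mv)_i.
\end{equation}
In particular, the strictly increasing sequence $\tau_n\triangleq\rho_0+\dots+\rho_{n-1}$ solves $\D_m\tau=1$ with $\tau_0=0$. The choice $v\equiv1$ gives $e_n=1-m\tau_n$. In analogy with \eqref{tau}, we set $\sigma_n\triangleq\tau_n/e_n$.

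\subsection{A discrete proximal inequality}
The proof below uses three known devices. The first is a weighted sum of convexity inequalities, with weights modelled on those for the proximal point method in \cite{THG2}. The second is a memory functional of the type used by Levin \cite{Levin}. The third is a ground state substitution, as in proofs of Hardy inequalities \cite{FS}. The new step is to take a ground state $h$ that vanishes at the final time. The final gradient is then a convex combination of the quotients $(x_j-x_N)/h_j$, so the memory functional controls it.

\begin{prop}\label{disc}
Let $f:\R^d\to\R\cup\{+\infty\}$ be proper, with $f-\frac m2\norm\cdot^2$ convex. Let $N\geq1$, and suppose that $g_n\triangleq-(\D x)_n\in\partial f(x_n)$ for $1\leq n\leq N$. Then, for every $y\in\R^d$,
\begin{equation}\label{PId}
(1+m\sigma_N)\norm{x_N-y}^2+2\sigma_N\big(f(x_N)-f(y)\big)+\sigma_N^2\norm{g_N}^2\leq\norm{x_0-y}^2.
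\end{equation}
\end{prop}

\begin{proof}
After a translation, we may assume that $x_N=0$ and $f(0)=0$. Write $\sigma=\sigma_N$ and $\phi=f-\frac m2\norm\cdot^2$. For $1\leq n\leq N$, put
\[
\gamma_n\triangleq-(\D_mx)_n\in\partial\phi(x_n),\qquad Q_n\triangleq\inner{\gamma_n}{x_n}-\phi(x_n).
\]
Then $\gamma_N=g_N$, and $Q_n\geq0$ because $\phi(0)=0$. Define
\[
h_n\triangleq\frac{\tau_N-\tau_n}{e_N},\qquad p_n\triangleq\frac{\rho_{N-n}}{e_N},\qquad P_n\triangleq p_1+\dots+p_n.
\]
The sequence $h$ decreases strictly from $h_0=\sigma$ to $h_N=0$, and $\D_mh=(m\tau_N-1)/e_N=-1$. Also $P_0=0$ and $P_N=\sigma$. By \eqref{duh},
\begin{equation}\label{dual}
\sum_{n=1}^Np_n(\D_mv)_n=-v_0\quad\text{whenever }v_N=0.
\end{equation}
Set $\xi_n\triangleq x_n/h_n$ for $n<N$ and $\xi_N\triangleq0$, so that $x_n=h_n\xi_n$ for all $n\leq N$. We estimate
\[
\Sigma\triangleq\sum_{n=1}^N\inner{\gamma_n}{P_n\xi_n-P_{n-1}\xi_{n-1}}
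\]
from both sides.

\emph{Step 1: a lower bound from convexity.}
Put $V_n\triangleq P_n/h_n$ for $0\leq n<N$, and $V_N\triangleq V_{N-1}+p_N/\sigma$. Then $P_n\xi_n=V_nx_n$ for $0\leq n\leq N$. Since $h$ is decreasing and at most $\sigma$, we have $V_n-V_{n-1}\geq p_n/\sigma$. Hence
\begin{align*}
\inner{\gamma_n}{V_nx_n-V_{n-1}x_{n-1}}
&=(V_n-V_{n-1})(Q_n+\phi(x_n))+V_{n-1}\inner{\gamma_n}{x_n-x_{n-1}}\\
&\geq\frac{p_n}\sigma Q_n+V_n\phi(x_n)-V_{n-1}\phi(x_{n-1}).
\end{align*}
For $n=1$ the last term is absent, as $V_0=0$. Summing and using $\phi(x_N)=0$, we get
\begin{equation}\label{low}
\sigma\Sigma\geq\sum_{n=1}^Np_nQ_n.
\end{equation}

\emph{Step 2: an upper bound from the equation.}
Put $\pi_{nj}\triangleq\kappa_{n-j}h_j\geq0$ for $j<n$. Since $\D_mh=-1$, every sequence $w$ satisfies
\begin{equation}\label{prod}
-(\D_m(hw))_n=w_n-\sum_{j<n}\pi_{nj}(w_n-w_j),
\end{equation}
and moreover
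\begin{equation}\label{mass}
\sum_{j<n}\pi_{nj}=1+(K+m)h_n.
\end{equation}
Taking $w=\xi$ gives
\begin{equation}\label{gam}
\gamma_n=\xi_n-\sum_{j<n}\pi_{nj}(\xi_n-\xi_j).
\end{equation}
Let $M_n\triangleq\sum_{j<n}\pi_{nj}\norm{\xi_n-\xi_j}^2$. Because $(\kappa_j)$ is nonincreasing,
\begin{equation}\label{mem}
\sum_{j<n}\pi_{nj}\norm{\xi_{n-1}-\xi_j}^2\leq M_{n-1}.
\end{equation}
Now $P_n\xi_n-P_{n-1}\xi_{n-1}=p_n\xi_n+P_{n-1}(\xi_n-\xi_{n-1})$. For every vector $a$, polarization therefore gives
\begin{align*}
2\inner{\xi_n-a}{P_n\xi_n-P_{n-1}\xi_{n-1}}
={}&P_n\norm{\xi_n-a}^2-P_{n-1}\norm{\xi_{n-1}-a}^2\\
&+p_n\big(\norm{\xi_n}^2-\norm a^2\big)+P_{n-1}\norm{\xi_n-\xi_{n-1}}^2.
\end{align*}
Apply this to each term of \eqref{gam}, with $a=0$ and with $a=\xi_j$. Using \eqref{mem}, \eqref{mass}, and \eqref{prod} with $w=\norm\xi^2$, we obtain
\begin{align*}
2\inner{\gamma_n}{P_n\xi_n-P_{n-1}\xi_{n-1}}
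\leq{}&P_n\big(\norm{\xi_n}^2-M_n\big)-P_{n-1}\big(\norm{\xi_{n-1}}^2-M_{n-1}\big)\\
&-p_n\big(\D_m(h\norm\xi^2)\big)_n-(K+m)h_nP_{n-1}\norm{\xi_n-\xi_{n-1}}^2.
\end{align*}
Drop the last term, sum over $n$, and apply \eqref{dual} to $v=h\norm\xi^2$. This yields
\[
2\Sigma\leq-\sigma M_N+h_0\norm{\xi_0}^2=-\sigma M_N+\frac{\norm{x_0}^2}\sigma.
\]
By \eqref{mass}, the numbers $\pi_{Nj}$ sum to $1$, and by \eqref{gam}, $g_N=\sum_{j<N}\pi_{Nj}\xi_j$. Jensen's inequality gives $\norm{g_N}^2\leq M_N$. Together with \eqref{low}, this proves
\begin{equation}\label{core}
\sigma^2\norm{g_N}^2+2\sum_{n=1}^Np_nQ_n\leq\norm{x_0}^2.
\end{equation}

\emph{Step 3: the comparison point.}
By convexity, $\phi(y)\geq\inner{\gamma_n}y-Q_n$. By \eqref{dual}, $\sum_np_n\gamma_n=x_0$. Multiplying by $2p_n$, summing, and using \eqref{core}, we find
\[
2\sigma\phi(y)\geq2\inner{x_0}y-\norm{x_0}^2+\sigma^2\norm{g_N}^2=\norm y^2-\norm{x_0-y}^2+\sigma^2\norm{g_N}^2.
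\]
Since $\phi(y)=f(y)-\frac m2\norm y^2$, this is \eqref{PId}.
\end{proof}

\subsection{Passage to continuous time}
For $0<\alpha\leq1$ and $\delta>0$, we now take the Gr\"unwald--Letnikov weights $\kappa_j=\delta^{-\alpha}c_j(\alpha)$; see \cite{Lubich}. If $f$ is proper, lower semicontinuous and convex, then the inclusion $-(\D x)_n\in\partial f(x_n)$ with $x_0=z_0$ has the unique solution
\begin{equation}\label{scheme}
x_n=\operatorname*{arg\,min}_{u}\Big\{f(u)+\frac1{2\delta^\alpha}\Big\lVert u-x_0-\sum_{j=1}^{n-1}c_j(\alpha)(x_{n-j}-x_0)\Big\rVert^2\Big\}.
\end{equation}
For $m=0$, generating functions give $\sum_j\rho_j\zeta^j=\delta^\alpha(1-\zeta)^{-\alpha}$. Thus
\begin{equation}\label{GL}
\rho_j=\delta^\alpha b_j,\quad b_j\triangleq\frac{\Gamma(j+\alpha)}{\Gamma(\alpha)\,j!},\qquad\sigma_N=\tau_N=\frac{\delta^\alpha\,\Gamma(N+\alpha)}{\Gamma(1+\alpha)\Gamma(N)}\qquad(m=0).
\end{equation}

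\begin{prop}\label{conv}
Let $\alpha\in(0,1]$, let $f\in\calC^1$ be convex, and let $x(\cdot)$ solve \eqref{vol} on $[0,T]$. Let $(x_n)$ be given by \eqref{scheme} with $\delta=T/N$. Then $x_N\to x(T)$ as $N\to\infty$.
\end{prop}

\begin{proof}
Put $g(s)=\nabla f(x(s))$ and $\tilde x_n\triangleq z_0-\delta^\alpha\sum_{i=1}^nb_{n-i}g(i\delta)$, so that $(\D\tilde x)_n=-g(n\delta)$. Let $a_j\triangleq((j+1)^\alpha-j^\alpha)/\Gamma(1+\alpha)$. Since $g$ is uniformly continuous,
\[
x(n\delta)=z_0-\delta^\alpha\sum_{i=1}^na_{n-i}g(i\delta)+o(1)
\]
uniformly in $n\leq N$. Since $b_j/a_j\to1$, we have $\sum_{j<N}|a_j-b_j|=o(N^\alpha)$. Hence $\max_{n\leq N}\norm{\tilde x_n-x(n\delta)}\to0$. As $\nabla f$ is continuous and $x([0,T])$ is compact, it follows that
\[
\varepsilon_N\triangleq\max_{n\leq N}\norm{\nabla f(\tilde x_n)-g(n\delta)}\to0.
\]
Let $v_n=x_n-\tilde x_n$. Monotonicity of $\nabla f$ gives $\inner{(\D v)_n}{v_n}\leq\varepsilon_N\norm{v_n}$. By the Cauchy--Schwarz inequality,
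\[
K\norm{v_n}\leq\sum_{j<n}\kappa_{n-j}\norm{v_j}+\varepsilon_N,
\]
that is, $(\D\norm v)_n\leq\varepsilon_N$. Now \eqref{duh} with $m=0$ gives $\norm{v_N}\leq\varepsilon_N\tau_N$, and $\tau_N$ stays bounded by \eqref{GL}.
\end{proof}

\section{Gradient methods with Caputo type of order $0<\alpha\leq1$}\label{sec-sub}
In this section, $\sigma$ is given by \eqref{sigma}, and we put
\[
\Lambda\triangleq\sigma(2+m\sigma),\quad\text{so that}\quad1+m\Lambda=(1+m\sigma)^2=E^{-2}.
\]

\subsection{The proximal inequality and exact rates}

\begin{thm}\label{main}
Let $\alpha\in(0,1]$, and let $f$ satisfy Assumption \ref{asu-f}(1). Then \eqref{flow} has a unique solution on $[\ell,\infty)$, and \eqref{PI} holds for all $t>\ell$ and all $y\in\R^d$.
\end{thm}

\begin{proof}
Let $x$ solve \eqref{vol} on $[0,T]$, where $T=\theta(t)$, and run \eqref{scheme} with $\delta=T/N$. By Proposition \ref{conv}, $x_N\to x(T)=z(t)$. This also proves uniqueness. Next, apply the same proposition to the scalar function $u\mapsto\frac m2u^2-u$ with initial value $0$. It gives $\tau_N\to\tau(T)$. By \eqref{tau}, $e_N\to E(t)>0$ and $\sigma_N\to\sigma(t)$. Thus \eqref{PI} is the limit of \eqref{PId}.

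Finally, \eqref{PI} with $y=z_0$ and \eqref{mconv} give $\norm{z(t)-z_0}\leq2\sigma(t)\norm{\nabla f(z_0)}$. So the maximal solution is bounded on bounded intervals, and is therefore global.
\end{proof}

The next theorem shows that \eqref{PI} determines the worst case of the method.

\begin{thm}\label{exact}
Let $\alpha\in(0,1]$, and let $f$ satisfy Assumptions \ref{asu-f}(1) and \ref{asu-S}. Let $L$ be as in Assumption \ref{asu-f}(2), or put $L=\infty$ if that assumption is not made. Then, for all $t>\ell$,
\begin{align}
f(z(t))-f_*&\leq\frac{R^2}{2(\Lambda+1/L)},\label{r1}\\
\norm{\nabla f(z(t))}&\leq\frac R{\sigma+1/L},\label{r2}\\
\norm{\nabla f(z(t))}^2&\leq\frac{2(f(z_0)-f_*)}{\Lambda+1/L}.\label{r3}
\end{align}
For every choice of $\alpha,\psi,\beta,m,t$ and $L<\infty$, each bound is attained in dimension one with $R>0$. For $L=\infty$, none of the constants can be lowered.
\end{thm}

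\begin{proof}
Write $z=z(t)$ and $g=\nabla f(z)$. We first derive three consequences of \eqref{PI}:
\begin{align}
2\Lambda(f(z)-f(y))&\leq\norm{z_0-y}^2\quad\text{for all }y,\label{a}\\
\sigma\norm g&\leq\norm{z_0-y}\quad\text{whenever }f(y)\leq f(z),\label{b}\\
\Lambda\norm g^2&\leq2(f(z_0)-f(z)).\label{c}
\end{align}
With $r=\norm{z-y}$, inequality \eqref{mconv} gives
\begin{align*}
2\sigma(1+m\sigma)(f(z)-f(y))&\leq2\sigma\norm g(1+m\sigma)r-m\sigma(1+m\sigma)r^2\\
&\leq\sigma^2\norm g^2+(1+m\sigma)r^2.
\end{align*}
Inserting this in \eqref{PI} proves \eqref{a}. Inequality \eqref{b} is immediate from \eqref{PI}. With $y=z$, it gives $\norm{z-z_0}\geq\sigma\norm g$. Inserting this in \eqref{PI} with $y=z_0$ proves \eqref{c}.

For $L=\infty$, the bounds follow on taking $y=y_*$ in \eqref{a} and \eqref{b}, and using $f(z)\geq f_*$ in \eqref{c}. Let $L<\infty$. Use \eqref{a} with $y=y_*+(z_0-y_*)/(1+L\Lambda)$. By \eqref{smooth},
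\[
f(z)-f_*\leq\frac{LR^2}{2(1+L\Lambda)^2}+\frac{L^2\Lambda R^2}{2(1+L\Lambda)^2}=\frac{LR^2}{2(1+L\Lambda)},
\]
which is \eqref{r1}. By \eqref{smooth} again, $f\leq f(z)$ on the closed ball with centre $y_*$ and radius $\norm g/L$. Hence \eqref{b} gives $\sigma\norm g\leq(R-\norm g/L)_+$, which implies \eqref{r2}. Finally, \eqref{c} and \eqref{smooth} give \eqref{r3}.

For sharpness we use a Huber-type function, as is done for gradient descent in \cite{DT,THG1}. Let $f$ be the even function on $\R$ given by
\[
f(u)=\frac L2u^2\quad(0\leq u\leq1/L),\qquad f(1/L+r)=\frac1{2L}+r+\frac m2r^2\quad(r\geq0).
\]
It satisfies Assumption \ref{asu-f}(1--2), with $y_*=0$ and $f_*=0$. Moreover,
\[
f'(1/L)=1,\qquad f(1/L+\sigma)=\tfrac12(\Lambda+1/L).
\]
By \eqref{tau}, the solution of \eqref{vol} with $z_0=1/L+r$ is $x(s)=z_0-(1+mr)\tau(s)$, as long as this decreasing function is at least $1/L$. Also $\tau(\theta(t))=\sigma/(1+m\sigma)$. The choice $r=\sigma$ gives $z(t)=1/L$, with equality in \eqref{r2} and \eqref{r3}. The choice $r=\Lambda$ gives $z(t)=1/L+\sigma$, with equality in \eqref{r1}. Letting $L\to\infty$ proves the last assertion.
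\end{proof}

\begin{rem}
For $\alpha=1$, inequality \eqref{PI} is a known estimate for gradient flows; see \cite{MS}. The new content of Theorems \ref{main} and \ref{exact} is the range $\alpha<1$.
\end{rem}

\subsection{The case of convex $f(\cdot)$}
For $m=0$ we have $\Lambda=2\sigma$. The average in \eqref{old1} can then be removed, and the constant halved.

\begin{cor}
Let $\alpha\in(0,1]$, and let $f\in\calC^1$ be convex and satisfy Assumption \ref{asu-S}. Then
\[
f(z(t))-f_*\leq\frac{\Gamma(1+\alpha)R^2}{4\beta(\psi(t)-\psi(\ell))^\alpha},\qquad
\norm{\nabla f(z(t))}\leq\frac{\Gamma(1+\alpha)R}{\beta(\psi(t)-\psi(\ell))^\alpha}
\]
for all $t>\ell$, with best possible constants. For each fixed $f$ and $z_0$, we have $f(z(t))-f_*=o(\psi(t)^{-\alpha})$ as $t\to\infty$.
\end{cor}

\begin{proof}
The two bounds are \eqref{r1} and \eqref{r2} with $m=0$ and $L=\infty$. By \eqref{PI} with $y=y_*$, the trajectory is bounded. Since $f(z(t))\to f_*$, it follows that $\dist(z(t),S(f))\to0$. By convexity, $f(z(t))-f_*\leq\norm{\nabla f(z(t))}\dist(z(t),S(f))$, and the last assertion follows.
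\end{proof}

\subsection{The case of strongly convex $f(\cdot)$}

\begin{cor}\label{strong}
Let $\alpha\in(0,1]$, let $f$ satisfy Assumption \ref{asu-f}(1) with $m>0$, and let $L\leq\infty$ be as in Theorem \ref{exact}. The following bounds hold for all $t>\ell$, with best possible constants.
\begin{enumerate}
\item $\displaystyle f(z(t))-f_*\leq\frac m2\cdot\frac{R^2E^2}{1-(1-m/L)E^2}$ and $\displaystyle\norm{\nabla f(z(t))}\leq\frac{mRE}{1-(1-m/L)E}$.
\item $\norm{z(t)-y_*}\leq ER$.
\item $f(z(t))-f_*\leq E^2(f(z_0)-f_*)$.
\item $\norm{\nabla f(z(t))}\leq E\norm{\nabla f(z_0)}$.
\end{enumerate}
\end{cor}

\begin{proof}
Item (1) restates \eqref{r1} and \eqref{r2}. Write $z=z(t)$ and $g=\nabla f(z)$.

(2) Let $r=\norm{z-y_*}$. Then $f(z)-f_*\geq\frac m2r^2$ and $\norm g\geq mr$. So \eqref{PI} with $y=y_*$ gives $(1+m\sigma)^2r^2\leq R^2$.

(3) Let $y=y_*+E^2(z_0-y_*)$. Then
\[
f(y)-f_*\leq E^2(f(z_0)-f_*)-\frac m2E^2(1-E^2)R^2,\qquad\frac{\norm{z_0-y}^2}{2\Lambda}=\frac m2E^2(1-E^2)R^2,
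\]
and \eqref{a} applies.

(4) Let $r=\norm{z-z_0}$, so that $r\geq\sigma\norm g$. We may assume that $r>0$. By \eqref{PI} with $y=z_0$ and by \eqref{mconv},
\[
2\sigma r\norm{\nabla f(z_0)}\geq2m\sigma r^2+r^2+\sigma^2\norm g^2\geq2\sigma r(1+m\sigma)\norm g.
\]

Items (2)--(4) are equalities for $f=\frac m2\norm\cdot^2$.
\end{proof}

\begin{rem}
For $\alpha<1$, the first bound in item (1) is asymptotic to
\[
\frac{R^2}{2m\,\Gamma(1-\alpha)^2\,\theta(t)^{2\alpha}}.
\]
Its exponent is twice that of \eqref{old2}, and it remains finite when $L=\infty$. Item (2) is the estimate given by the method of \cite{VZ}, and is included for completeness. Combined with \eqref{smooth}, it gives $f(z(t))-f_*\leq\frac L2R^2E^2$, which is asymptotically $L/m$ times the exact worst case.
\end{rem}

\subsection{Failure of descent}
The next theorem disproves the conjecture in \cite[Section 6]{Fritz}. In the presence of memory, the velocity need not be parallel to the gradient. A steep convex wall can then deflect the trajectory uphill.

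\begin{thm}\label{ascent}
Let $\alpha\in(0,1)$. There are a strongly convex function $f\in\calC^\infty(\R^2)$ with bounded Hessian, a point $z_0$, and times $\ell<t_1<t_2$ such that the solution of \eqref{flow} satisfies $f(z(t_2))>f(z(t_1))$.
\end{thm}

\begin{proof}
It suffices to treat \eqref{vol}. Let $B=\operatorname{diag}(1,2)$, $q(x)=\frac12\inner{Bx}x$ and $z_0=(1,1)$. The solution for $q$ is
\[
u(s)=(\calE_\alpha(-s^\alpha),\calE_\alpha(-2s^\alpha)).
\]
If $u'(s)$ were parallel to $Bu(s)$ for all $s>0$, then $u_2'/u_2=2u_1'/u_1$, and so $u_2=u_1^2$. This contradicts Proposition \ref{ML}(2). Fix $s_0>0$ such that $v\triangleq u'(s_0)$ and $g\triangleq Bu(s_0)$ are not parallel.

By Proposition \ref{ML}(1), both $v$ and $-g$ have negative coordinates. Let $2\vartheta\in(0,\pi/2)$ be the angle between them, and let $\nu$ be the unit vector that bisects it. The coordinates of $\nu$ are negative and those of $u$ are decreasing, so
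\begin{equation}\label{past}
\inner\nu{u(s)-u(s_0)}\leq0,\quad0\leq s\leq s_0.
\end{equation}
Moreover $\inner\nu v>0$, and the vector $v_\perp\triangleq v-\inner\nu v\nu$ satisfies
\[
\inner g{v_\perp}=\norm g\norm v(\cos^2\vartheta-\cos2\vartheta)=\norm g\norm v\sin^2\vartheta>0.
\]
Put $\omega(s)\triangleq\int_0^s\calE_\alpha(-r^\alpha)\,dr$ and $w(s)\triangleq sv_\perp+\inner\nu v\omega(s)\nu$. Since $\omega\geq0$ and $\omega(s)=s-I^\alpha\omega(s)$, we have
\begin{equation}\label{limit}
w(s)=sv-I^\alpha\big[\inner\nu w_+\big](s)\,\nu.
\end{equation}
Since $\omega(s)=o(s)$ as $s\to\infty$, we can fix $s_1>0$ with $\inner g{w(s_1)}>0$.

For $0<\eta<1$, choose $\chi_\eta\in\calC^\infty(\R)$ that vanishes on $(-\infty,0]$, with $0\leq\chi_\eta''\leq1$ everywhere and $\chi_\eta''=1$ on $[\eta,\infty)$. Then $\chi_\eta\geq0$ and $|\chi_\eta'(r)-r_+|\leq\eta$ for all $r$. Define
\[
f_\eta(x)\triangleq q(x)+\eta^{2-\alpha}\chi_\eta\big(\inner\nu{x-u(s_0)}/\eta\big).
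\]
The eigenvalues of its Hessian lie in $[1,2+\eta^{-\alpha}]$. By \eqref{past} and uniqueness, the solution $x_\eta$ for $f_\eta$ agrees with $u$ on $[0,s_0]$. For $0\leq s\leq s_1$, put
\[
w_\eta(s)\triangleq\frac{x_\eta(s_0+\eta s)-u(s_0)}\eta,\qquad u_\eta(s)\triangleq\frac{u(s_0+\eta s)-u(s_0)}\eta.
\]
Subtract the integral equations for $x_\eta$ and $u$. The integrals over $[0,s_0]$ cancel, and rescaling gives
\[
w_\eta=u_\eta-I^\alpha\big[\eta^\alpha B(w_\eta-u_\eta)+\chi_\eta'(\inner\nu{w_\eta})\nu\big].
\]
As $\eta\to0$, we have $u_\eta(s)\to sv$ uniformly on $[0,s_1]$. Comparison with \eqref{limit} therefore gives
\[
\norm{w_\eta-w}\leq o(1)+3I^\alpha\norm{w_\eta-w}
\]
uniformly on that interval. By Proposition \ref{ML}(4), $w_\eta(s_1)\to w(s_1)$. For small $\eta$, we conclude that
\begin{align*}
f_\eta(x_\eta(s_0+\eta s_1))-f_\eta(x_\eta(s_0))&\geq q\big(u(s_0)+\eta w_\eta(s_1)\big)-q(u(s_0))\\
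&\geq\eta\inner g{w_\eta(s_1)}>0.\qedhere
\end{align*}
\end{proof}

\subsection{Nonsmooth and constrained problems}
Section \ref{sec-aux} makes no use of finite dimension. Hence \eqref{PI} holds in any real Hilbert space $\calH$ for functions with Lipschitz gradient. We now extend it to nonsmooth functions, which may include the indicator function of a closed convex set. For the existence of solutions in this setting, see \cite{Akagi,LS}.

\begin{thm}
Let $\alpha\in(0,1)$ and $m\geq0$. Let $f:\calH\to\R\cup\{+\infty\}$ be proper and lower semicontinuous, with $f-\frac m2\norm\cdot^2$ convex. Suppose that $g\in L^2(0,T;\calH)$, $x=z_0-I^\alpha g$, and $g(s)\in\partial f(x(s))$ almost everywhere. Then, for almost every $t$ with $\theta(t)<T$, inequality \eqref{PI} holds for all $y\in\calH$, with $z(t)=x(\theta(t))$ and with $g(\theta(t))$ in place of $\nabla f(z(t))$.
\end{thm}

\begin{proof}
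For $\lambda>0$, let $f_\lambda$ be the Moreau envelope of $f$. We use its standard properties \cite{BC}. It satisfies $f_\lambda\leq f$, its gradient is Lipschitz, and its modulus of convexity is at least $m/(1+\lambda m)$. Let $x_\lambda$ solve \eqref{vol} for $f_\lambda$, and put $g_\lambda=\nabla f_\lambda(x_\lambda)$. Then
\[
g_\lambda\in\partial f(x_\lambda-\lambda g_\lambda),\qquad f_\lambda(x_\lambda)\geq f(x_\lambda-\lambda g_\lambda).
\]
For $v\in L^2(0,T;\calH)$, extended by zero, Plancherel's formula gives
\[
\mathcal Q(v)\triangleq\inner v{I^\alpha v}_{L^2}=\frac{\cos(\pi\alpha/2)}{2\pi}\int_\R|\omega|^{-\alpha}\norm{\widehat v(\omega)}^2d\omega.
\]
Thus the bounded quadratic form $\mathcal Q$ is positive for $v\neq0$, and is weakly lower semicontinuous. Monotonicity of $\partial f$ gives $\inner{g_\lambda-g}{x_\lambda-\lambda g_\lambda-x}\geq0$ almost everywhere. After integration,
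\[
0\leq\mathcal Q(g_\lambda-g)\leq\lambda\inner{g-g_\lambda}{g_\lambda}_{L^2}.
\]
Hence $\norm{g_\lambda}_{L^2}\leq\norm g_{L^2}$, and $\mathcal Q(g_\lambda-g)\to0$ as $\lambda\to0$. So $g$ is the only weak cluster point of $(g_\lambda)$, and the norm bound makes the convergence strong. Along a sequence $\lambda\to0$, we have $g_\lambda\to g$ and $x_\lambda\to x$ almost everywhere. Now pass to the limit in \eqref{PI} for $f_\lambda$, using the lower semicontinuity of $f$ and the continuity of $\sigma$ in $m$.
\end{proof}

\section{Gradient methods with Caputo type of order $1<\alpha<2$}\label{sec-super}
For convex quadratic objectives with a minimizer, Proposition \ref{ML}(2--3) gives $f(z(t))-f_*\leq C_\alpha R^2\theta(t)^{-\alpha}$ also when $1<\alpha<2$. This suggests that orders above one accelerate the method. For general convex objectives, the worst case is in fact slower than for $\alpha=1$.

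\subsection{The case of convex $f(\cdot)$}

\begin{thm}\label{super}
Let $\alpha\in(1,2)$ and $0<L<\infty$, and put $T\triangleq L^{1/\alpha}\theta(t)$. There are positive constants $c,C,T_0$, depending only on $\alpha$, with the following properties.
\begin{enumerate}
\item If $f$ satisfies Assumptions \ref{asu-f}(1--2) and \ref{asu-S} with $m=0$, and if $T\geq1$, then
\[
f(z(t))-f_*\leq CLR^2\,T^{-(2-\alpha)}.
\]
\item For each $t$ with $T\geq T_0$, there are such a function on $\R$ and an initial point with $R=1$ for which
\[
f(z(t))-f_*\geq cLR^2\,T^{-(2-\alpha)}.
\]
\end{enumerate}
\end{thm}

\begin{proof}
If $x$ solves \eqref{vol} for $f$, then $s\mapsto x(L^{-1/\alpha}s)$ solves it for $f/L$. So we may take $L=1$ and estimate $f(x(T))-f_*$.

(1) Assume that $y_*=0$ and $f_*=0$, and put $g=\nabla f(x)$. Since $\alpha>1$, the function $x$ is of class $\calC^1$. By convexity, $f(x)\leq\inner gx$. Hence, for $s>0$,
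\begin{equation}\label{lyap}
\big(s^{2-\alpha}f(x)\big)'\leq\inner g{(s^{2-\alpha}x)'}=(2-\alpha)s^{1-\alpha}\inner g{z_0}-\inner g{(s^{2-\alpha}I^\alpha g)'}.
\end{equation}
For $j\geq0$, put $G_j(s)\triangleq s^{-j}\int_0^sr^jg(r)\,dr$. Then
\[
g=G_j'+\frac jsG_j,\qquad\norm{G_j(s)}\leq\frac s{j+1}\max_{[0,s]}\norm g,
\]
and therefore
\[
\int_0^T\inner g{G_j}\,ds=\frac12\norm{G_j(T)}^2+j\int_0^T\norm{G_j}^2\frac{ds}s\triangleq X_j^2,\quad X_j\geq0.
\]
Write $c_j=c_j(\alpha-1)$, and note that $c_2>0$. Since $s^{2-\alpha}(s-r)^{\alpha-1}=s(1-r/s)^{\alpha-1}$, formula \eqref{binom} gives
\[
\Gamma(\alpha)s^{2-\alpha}I^\alpha g=sG_0-\sum_{j\geq1}c_j\,sG_j.
\]
The derivatives $(sG_j)'=sg-(j-1)G_j$ are bounded on $[0,T]$ uniformly in $j$, and $\sum_jc_j=1$. We may thus differentiate term by term, and get the uniformly convergent series
\[
\Gamma(\alpha)(s^{2-\alpha}I^\alpha g)'=G_0+\sum_{j\geq2}(j-1)c_jG_j.
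\]
Integrate \eqref{lyap} and keep only the term with $j=2$. This gives
\begin{equation}\label{en}
T^{2-\alpha}f(x(T))+\frac{c_2}{\Gamma(\alpha)}X_2^2\leq R\,\Big\lVert\int_0^Ts^{1-\alpha}g\,ds\Big\rVert.
\end{equation}
Since $s^2g=(s^2G_2)'$, an integration by parts yields
\[
\int_0^Ts^{1-\alpha}g\,ds=T^{1-\alpha}G_2(T)+(1+\alpha)\int_0^Ts^{-\alpha}G_2\,ds.
\]
The first term has norm at most $\sqrt2X_2$. On $[0,1]$, Proposition \ref{ML}(4) gives $\norm g\leq\norm x\leq\calE_\alpha(1)R$. Using this there, and the Cauchy--Schwarz inequality on $[1,T]$, we get
\[
\int_0^Ts^{-\alpha}\norm{G_2}\,ds\leq\frac{\calE_\alpha(1)R}{3(2-\alpha)}+\frac{X_2}{2\sqrt{\alpha-1}}.
\]
So the right side of \eqref{en} is at most $C_\alpha(R^2+RX_2)$. Young's inequality absorbs the term with $X_2$ and proves (1).

(2) Since $\Gamma(1-\alpha)<0$, Proposition \ref{ML}(2) shows that $\calE_\alpha(-s^\alpha)$ has a first positive zero $s_0$. For $s\geq s_0$, put
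\[
u(s)\triangleq1-\frac1{\Gamma(\alpha)}\int_0^{s_0}(s-r)^{\alpha-1}\calE_\alpha(-r^\alpha)\,dr.
\]
Then $u(s_0)=\calE_\alpha(-s_0^\alpha)=0$, the function $u$ is decreasing, and $s^{1-\alpha}u(s)$ has a negative limit as $s\to\infty$. For $T>\max\{1,s_0\}$, take
\[
\varepsilon=\frac1{3T^\alpha},\qquad f(r)=\frac12r_+^2+\frac\varepsilon2r_-^2,\qquad z_0=1.
\]
This function is convex with $1$-Lipschitz gradient, and $S(f)=\{0\}$.

Let $J$ be the fractional integral of order $\alpha$ with lower limit $s_0$. On $[s_0,T]$, the function $|u|$ is increasing, and $\Gamma(1+\alpha)>1$. Hence $|v|\leq|u|$ implies $|\varepsilon Jv|\leq|u|/3$ on that interval. The series $x\triangleq\sum_{k\geq0}(-\varepsilon J)^ku$ therefore converges uniformly there, solves $x=u-\varepsilon Jx$, and satisfies $|x-u|\leq|u|/2$. In particular, $x\leq u/2\leq0$. Extended by $\calE_\alpha(-s^\alpha)$ on $[0,s_0]$, the function $x$ thus solves \eqref{vol} for $f$. Consequently,
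\[
f(x(T))\geq\frac{u(T)^2}{24T^\alpha}\geq cT^{\alpha-2}
\]
for all large $T$.
\end{proof}

\subsection{The case of strongly convex $f(\cdot)$}
The following result proves the convergence observed in \cite{FTLS}, in the case of zero initial velocity, and identifies the leading term.

\begin{thm}\label{super-strong}
Let $\alpha\in(1,2)$, and let $f$ satisfy Assumption \ref{asu-f}(1--2) with $m>0$. Then $z(t)\to y_*$. If also $f\in\calC^2$, then
\[
\lim_{t\to\infty}\theta(t)^\alpha(z(t)-y_*)=\frac1{\Gamma(1-\alpha)}\nabla^2f(y_*)^{-1}(z_0-y_*).
\]
\end{thm}

\begin{proof}
Convergence follows from Theorem \ref{super}(1) and strong convexity. Now let $f\in\calC^2$, assume that $y_*=0$, and put $H=\nabla^2f(0)$ and $b(s)=Hx(s)-\nabla f(x(s))$. By Proposition \ref{ML}(3),
\[
x(s)=\calE_\alpha(-s^\alpha H)z_0+W(s),\qquad W(s)\triangleq\int_0^sk(s-r)b(r)\,dr,
\]
where $k(s)=s^{\alpha-1}\calE_{\alpha,\alpha}(-s^\alpha H)$. By Proposition \ref{ML}(2),
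\[
\norm{k(s)}\leq C(1+s)^{-1-\alpha},\qquad s^\alpha\calE_\alpha(-s^\alpha H)\to\frac{H^{-1}}{\Gamma(1-\alpha)}.
\]
Splitting the integral at $s/2$ shows that
\[
\int_0^s(1+s-r)^{-1-\alpha}(1+r)^{-\alpha}\,dr\leq C(1+s)^{-\alpha}.
\]
Let $Y(s)\triangleq\max_{r\leq s}(1+r)^\alpha\norm{x(r)}$ and $\varepsilon>0$. Since $x(r)\to0$, we have $\norm{b(r)}\leq\varepsilon\norm{x(r)}$ for all large $r$. Hence
\[
(1+s)^\alpha\norm{W(s)}\leq\frac{C_\varepsilon}{1+s}+C\varepsilon Y(s),
\]
with $C$ independent of $\varepsilon$. Choosing $C\varepsilon\leq1/2$ shows that $Y$ is bounded. Letting $s\to\infty$ and then $\varepsilon\to0$ gives $s^\alpha W(s)\to0$, as required.
\end{proof}

\section{The numerical method}\label{sec-num}
Proposition \ref{disc} also gives guarantees for \eqref{scheme} as an algorithm. They hold for every time step and every number of iterations, and they allow constraints.

\begin{thm}
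Let $\alpha\in(0,1]$ and $\delta>0$. Let $f$ be proper, lower semicontinuous and convex, and satisfy Assumption \ref{asu-S}. For every $N\geq1$, the iterate $x_N$ of \eqref{scheme} and the subgradient $g_N=-(\D x)_N$ satisfy
\[
f(x_N)-f_*\leq\frac{\Gamma(1+\alpha)\Gamma(N)}{4\delta^\alpha\,\Gamma(N+\alpha)}R^2,\qquad\norm{g_N}\leq\frac{\Gamma(1+\alpha)\Gamma(N)}{\delta^\alpha\,\Gamma(N+\alpha)}R.
\]
Both bounds are attained.
\end{thm}

\begin{proof}
Take $m=0$ and $y=y_*$ in \eqref{PId}. This gives $\sigma_N\norm{g_N}\leq R$ at once. By convexity,
\[
2\sigma_N(f(x_N)-f_*)\leq2\sigma_N\inner{g_N}{x_N-y_*}\leq\norm{x_N-y_*}^2+\sigma_N^2\norm{g_N}^2,
\]
so \eqref{PId} also gives $4\sigma_N(f(x_N)-f_*)\leq R^2$. Now insert \eqref{GL}. For $f(u)=|u|$ on $\R$ and $x_0\geq\sigma_N$, we have $x_n=x_0-\sigma_n$ and $g_n=1$ for $1\leq n\leq N$. The choices $x_0=2\sigma_N$ and $x_0=\sigma_N$ give equality in the first and second bound, respectively.
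\end{proof}

\section{Conclusions}\label{sec-con}
For $0<\alpha\leq1$, the worst-case bounds for the $\psi$-Caputo gradient method depend on the order, the weight and the step size only through $\sigma(t)$. They coincide with those of a proximal step of that length, although the method is not a descent method. For $1<\alpha<2$, the worst-case exponent on smooth convex objectives is $2-\alpha$. In that range we have not found the best constant, and we have not treated a nonzero initial velocity. The Riemann--Liouville method of \cite{HR} is also outside the scope of these results.

\end{document}
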